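# Commuting Newton and Midpoint steps for nondegenerate systems of polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the order in which Newton's method and the Midpoint method are composed matters. We consider polynomial systems of any size and any degree $d\ge2$ that have a nonsingular zero and whose part of degree $d$ has a Jacobian determinant that is not identically zero. The two steps commute exactly when the system is affinely equivalent to $x^2=x$ in a commutative power-associative algebra, as happens for the equation of the matrix sign function. For every other system in this class, no two different sequences of Newton and Midpoint steps define the same iteration. The fifth order reduced Newton–Midpoint method commutes with Newton's method on no system in the class. Exact examples show that the hypothesis on the leading part cannot be dropped.

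*Keywords:* Nonlinear systems; Newton's method; Midpoint method; Commuting iterations; Power-associative algebra; Free semigroup

## 1. Introduction

In this paper we ask whether the steps of a composed iterative method can be reordered without changing the result. Cordero, Hueso, Martínez and Torregrosa [1] follow a step of the third order Midpoint method (see [2]) by a Newton step, and obtain a sixth order method, NM. By extrapolating its last Jacobian matrix from the two previous ones, they also obtain a reduced method of order five, RNM. Taking the Newton step first gives a method with the same cost and the same guaranteed order as NM. For which systems is it the same method? More generally, when can two different sequences of Newton and Midpoint steps give the same iterates?

Some coincidences are classical. For a scalar quadratic with distinct roots, Schröder and Cayley observed that a Möbius transformation turns Newton's method into $w\mapsto w^2$ (see [3]). The Midpoint method, which is Halley's method on quadratic systems, becomes $w\mapsto w^3$. The same holds for the matrix equation $X^2=I$, where both methods belong to the Padé family of Kenney and Laub [4], up to inversion. Our concern is the converse.

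Commuting rational functions of one variable were studied by Julia [5] and Fatou, and classified by Ritt [6]. In several variables there are results for holomorphic maps of projective space [7] and for rational skew products of the plane [8]. Fox and Tkachev [9] construct commuting polynomial maps from identities in commutative algebras. Concerning arbitrary relations, Beaumont [10], improving on [11], proved that two endomorphisms polarized by the same line bundle generate a free semigroup if their sets of preperiodic points differ. Hindes [12] gives a freeness criterion for power series in one variable. These results do not settle our question in general, because Newton maps of systems have points of indeterminacy and need not be skew products.

We answer both questions, in every dimension and degree, for polynomial systems with a nondegenerate leading part and a nonsingular zero. Either the two steps commute, and a Schröder–Cayley formula holds in a power-associative algebra, or they satisfy no relation at all.

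Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map with Jacobian matrix $J_F$. Real systems are included by complexification. The iteration functions of Newton's method, the Midpoint method and RNM are $N$, $M$ and $R$, where

$$
\begin{aligned}
N(x)&=x-J_F(x)^{-1}F(x),\qquad Y(x)=\tfrac12\,(x+N(x)),\\
M(x)&=x-J_F(Y(x))^{-1}F(x),\\
R(x)&=M(x)-\bigl(2J_F(Y(x))-J_F(x)\bigr)^{-1}F(M(x)).
\end{aligned}\tag{1}
$$

**Definition 1.1.** Let $F$ have degree $d\ge2$, and let $H$ be its homogeneous part of degree $d$. We call $F$ *admissible* if

(a) it is *nondegenerate*, that is, $\det J_H\not\equiv0$;

(b) it has a zero $\bar x$ at which $J_F$ is nonsingular.

A generic system of $n$ equations of degree $d$ is admissible, and so is every nonlinear scalar polynomial with a simple root. The zeros other than $\bar x$ may be singular or nonisolated.

The maps (1) are rational, are analytic near $\bar x$, and fix $\bar x$. Thus all their compositions are defined, and two compositions agree near $\bar x$ if and only if they agree as rational maps.

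**Definition 1.2.** A *schedule* is a finite word in the letters $N$ and $M$. Its iteration function is the corresponding composition. The two methods *generate a free semigroup* if different schedules always have different iteration functions.

By a *commutative algebra* we mean $\mathbb C^n$ with a symmetric bilinear product, which need not be associative or have a unit. We write $x^2=xx$, $x^3=xx^2$ and $x^4=xx^3$. The algebra is *power-associative* if every element generates an associative subalgebra. All Jordan algebras have this property. We will use the following criterion of Albert.

**Theorem 1.1** (See [13]). *A commutative algebra over a field of characteristic zero is power-associative if and only if $x^2x^2=x^4$ for all $x$.*

Section 2 contains the classification and its proof. In Section 3 we apply it to several systems, including two test problems of [1], and show what can happen without nondegeneracy.

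## 2. Description of the commuting systems and analysis of the compositions

If $F$ is admissible and $d=2$, we define the *algebra of $F$ at $\bar x$* by

$$
ab=-\tfrac12\,J_F(\bar x)^{-1}F''(\bar x)(a,b),\qquad\text{so that}\qquad -J_F(\bar x)^{-1}F(\bar x+x)=x^2-x. \tag{2}
$$

The maps (1) are unchanged when $F$ is multiplied by a nonsingular matrix, and an affine change of variables conjugates them. Hence a quadratic admissible system can always be studied in the form $x^2-x=0$.

**Theorem 2.1.** *For an admissible system $F$, the following are equivalent:*

(a) *two different schedules have the same iteration function;*

(b) $N\circ M=M\circ N$;

(c) *$d=2$ and the algebra (2) is power-associative.*

*The schedules of length $k$ define exactly $k+1$ different methods when these conditions hold, and $2^k$ otherwise. In both cases, $N\circ R\ne R\circ N$.*

This will follow from Theorems 2.2–2.4. We study the methods on a formal curve through infinity. The idea comes from Julia and Fatou, who used a common Poincaré function for commuting maps of one variable (see [5]).

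We need the constants

$$
\lambda=1-\frac1d,\quad \theta=1-\frac1{2d},\quad \mu=1-\frac1{d\theta^{d-1}},\quad \omega=2\theta^{d-1}-1,\quad \rho=\mu-\frac{\mu^d}{d\omega}.
$$

Bernoulli's inequality gives $\theta^{d-1}\ge\frac{d+1}{2d}$. Therefore $\frac{d-1}{d+1}\le\mu<1$, $d\omega\ge1$ and $\rho>0$. Moreover,

$$
\mu=\frac m{q^{d-1}},\qquad q=2d-1,\qquad m=q^{d-1}-2^{d-1}d^{d-2},\qquad \gcd(m,2dq)=1. \tag{3}
$$

Let $v=(v_1,\dots,v_n)^T$ be a vector of indeterminates, and let $K$ be the field of formal Laurent series in $1/t$ with coefficients in $\mathbb C(v)$. Here $O(t^r)$ denotes a series with no power of $t$ higher than $t^r$. For rational $\sigma\neq0$, put

$$
X_\sigma=\{x\in K^n:\ x=\sigma tv+O(1)\}.
$$

A nonzero complex polynomial of degree $k$, evaluated at a point of $X_\sigma$, has degree exactly $k$ in $t$. Consequently, *every rational map can be evaluated on $X_\sigma$, and a rational identity that holds at one point of $X_\sigma$ holds identically.* By nondegeneracy, $A=J_H(v)$ is invertible over $\mathbb C(v)$.

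**Lemma 2.1.** *Let $F$ be admissible, and let $(G,\gamma)$ be one of $(N,\lambda)$, $(M,\mu)$, $(R,\rho)$.*

(a) *If $x\in X_\sigma$ and $h=O(t^r)$ with $r\le0$, then $G(x)\in X_{\gamma\sigma}$ and*
$$G(x+h)=G(x)+\gamma h+O(t^{r-1}).$$

(b) *There is a unique $\psi\in X_1$ such that $N(\psi(t))=\psi(\lambda t)$.*

(c) *$G$ commutes with $N$ if and only if $G(\psi(t))=\psi(\gamma t)$.*

**Proof.** For $x\in X_\sigma$ we have

$$
F(x)=(\sigma t)^dH(v)+O(t^{d-1}),\qquad J_F(x)=(\sigma t)^{d-1}\bigl(A+O(t^{-1})\bigr).
$$

Euler's identity $Av=dH(v)$ and (1) give $G(tv)=\gamma tv+O(1)$. Thus each coordinate of $G(x)-\gamma x$ is a quotient of polynomials $Q_1/Q_2$ with $\deg Q_1\le\deg Q_2$. Since $Q_i(x+h)-Q_i(x)=O(t^{\deg Q_i-1+r})$, part (a) follows.

For any $\psi\in X_1$, the defect $N(\psi(t))-\psi(\lambda t)$ is $O(1)$. By (a), adding $pt^r+O(t^{r-1})$ to $\psi$, with $r\le0$, changes the defect by $(\lambda-\lambda^r)pt^r+O(t^{r-1})$. As $\lambda\ne\lambda^r$, the coefficients of $t^0,t^{-1},\dots$ can be chosen successively, in exactly one way, to make the defect vanish. This proves (b).

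If $G$ commutes with $N$, then $G(\psi(t/\gamma))$ belongs to $X_1$ and satisfies the equation in (b), so it equals $\psi(t)$. Conversely, if $G(\psi(t))=\psi(\gamma t)$, then $N\circ G$ and $G\circ N$ agree at $\psi(t)$, and hence identically. $\square$

We first exclude degrees higher than two. The obstruction is arithmetic: the numerator $m$ equals $1$ for $d=2$, and is too large for every other degree.

**Theorem 2.2.** *Let $F$ be admissible. Then $R$ does not commute with $N$. If $d\ge3$, neither does $M$.*

**Proof.** Let $c$ be the constant term of $\psi$. If $\psi(t)=c+tv$, the identity $N(N(x))-N(x)=\lambda(N(x)-x)$ holds at $\psi(t)$, and hence identically. Differentiating it at $\bar x$, where $N'(\bar x)=0$, gives $0=-\lambda I$, which is false. Therefore

$$
\psi(t)=c+tv+pt^{1-j}+O(t^{-j})\qquad\text{for some } j\ge2,\ p\neq0.
$$

Let $\langle\sigma,\xi\rangle$ denote any vector of the form $\sigma tv+\xi pt^{1-j}+O(t^{-j})$. In particular, $\psi(\sigma t)=c+\langle\sigma,\sigma^{1-j}\rangle$. Put $\varphi(t)=F(c+tv)$ and $P=t^{d-j}Ap\ne0$, and let $\simeq$ denote equality up to $O(t^{d-j-1})$. Taylor's formula and $H''(v)(v,p)=(d-1)Ap$ yield

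$$
\begin{aligned}
F(c+\langle\sigma,\xi\rangle)&\simeq\varphi(\sigma t)+\sigma^{d-1}\xi P,\\
J_F(c+\langle\sigma,\xi\rangle)\,\langle\sigma',\xi'\rangle&\simeq\sigma't\,\varphi'(\sigma t)+\bigl((d-1)\sigma^{d-2}\sigma'\xi+\sigma^{d-1}\xi'\bigr)P.
\end{aligned}\tag{4}
$$

The Newton increment at $\psi(t)$ is $\langle-1/d,\lambda^{1-j}-1\rangle$. By (4), its defining linear system gives

$$
\varphi(t)-\frac td\,\varphi'(t)\simeq(\lambda-\lambda^{1-j})P.
$$

The operator on the left multiplies $t^{d-i}$ by $i/d$. Hence

$$
\varphi(t)\simeq t^dH(v)+gP,\qquad g=\frac dj\,(\lambda-\lambda^{1-j})\neq0.
$$

Since $\varphi$ is a polynomial in $t$, this also shows that $j\le d$. With

$$
\kappa(\sigma,\xi)=(d-j)g\sigma^{d-j-1}+(d-1)\sigma^{d-2}\xi,
$$

formulas (4) become

$$
\begin{aligned}
F(c+\langle\sigma,\xi\rangle)&\simeq\sigma^dt^dH(v)+(g\sigma^{d-j}+\sigma^{d-1}\xi)P,\\
J_F(c+\langle\sigma,\xi\rangle)\,\langle\sigma',\xi'\rangle&\simeq d\sigma^{d-1}\sigma't^dH(v)+\bigl(\sigma'\kappa(\sigma,\xi)+\sigma^{d-1}\xi'\bigr)P.
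\end{aligned}\tag{5}
$$

We have $Y(\psi)=c+\langle\theta,\eta\rangle$, where $\eta=(1+\lambda^{1-j})/2$. Define rational numbers $\zeta$ and $\tau$ by

$$
\begin{aligned}
g+1+(\mu-1)\kappa(\theta,\eta)+\theta^{d-1}(\zeta-1)&=0,\\
g\mu^{d-j}+\mu^{d-1}\zeta+(\rho-\mu)\bigl(2\kappa(\theta,\eta)-\kappa(1,1)\bigr)+\omega(\tau-\zeta)&=0.
\end{aligned}\tag{6}
$$

By (5), the increments $\langle\mu-1,\zeta-1\rangle$ and $\langle\rho-\mu,\tau-\zeta\rangle$ successively solve the linear systems for $M$ and $R$ in (1), with residual $O(t^{d-j-1})$. The inverses of both matrices are $O(t^{1-d})$, so

$$
M(\psi)=c+\langle\mu,\zeta\rangle,\qquad R(\psi)=c+\langle\rho,\tau\rangle.
$$

By Lemma 2.1(c), commutation with $N$ requires $\zeta=\mu^{1-j}$ in the case of $M$, and $\tau=\rho^{1-j}$ in the case of $R$.

If $d=2$, then $j=2$, $g=-3/2$, $\eta=3/2$ and $\rho=2/9$. Equations (6) give $\zeta=3$ and $\tau=40/9\neq9/2$. Thus $R$ does not commute with $N$.

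Now let $d\ge3$. Consider the ring $\mathcal Z=\mathbb Z[1/(2dq)]$, which contains $\theta^{\pm1},\lambda,\mu$ and $\omega$, and the integer $E=j(d-1)^{j-1}$. Then $Eg,E\eta\in\mathcal Z$. Since $\omega(\rho-\mu)=-\mu^d/d$, equations (6) show that $E\zeta\in\mathcal Z$ and $E\omega^2\tau\in\mathcal Z$. If either $M$ or $R$ commutes with $N$, it follows that

$$
E\,\omega^{j+1}\mu^{1-j}\in\mathcal Z. \tag{7}
$$

For $M$ this is immediate. For $R$, multiply $E\omega^2\rho^{1-j}$ by the $(j-1)$th power of $\omega\rho/\mu=\omega-\mu^{d-1}/d\in\mathcal Z$.

Let $\nu$ be the valuation at a prime dividing $m$. By (3), it is nonnegative on $\mathcal Z$, and $\nu(\mu)=\nu(m)$. We claim that

$$
(j-1)\nu(m)\le\nu(E)+(j+1)\nu(d-2).
$$

This is clear if $\nu(m)\le\nu(d-2)$. Otherwise, the identity $\omega=\theta^{d-1}(d\mu-(d-2))$ gives $\nu(\omega)=\nu(d-2)$, and the claim follows from (7).

So $m^{j-1}$ divides $j(d-1)^{j-1}(d-2)^{j+1}$. As $j\le2^{j-1}$ and $j+1\le3(j-1)$, we obtain

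$$
m\le2(d-1)(d-2)^3.
$$

However, $m=13>4$ for $d=3$, and $m=215>48$ for $d=4$. For $d\ge5$, the bound $\mu\ge1/2$ gives $m\ge(2d-1)^4/2>8(d-1)^4$. This is a contradiction in every case. $\square$

For quadratic systems the condition $\zeta=\mu^{-1}$ always holds, and we need the whole curve $\psi$. From it we will produce, for generic $x$, an idempotent that acts as a unit on $x$. We denote multiplication by $x$ by $L_x$.

**Theorem 2.3.** *Let $F(x)=x^2-x$ be admissible. Then $N$ and $M$ commute if and only if the algebra is power-associative. In that case, every schedule with $r$ Newton steps and $s$ Midpoint steps has, near $0$, the iteration function*

$$
x\mapsto\Phi\bigl(\Phi(x)^{2^r3^s}\bigr),\qquad \Phi(x)=(L_x-I)^{-1}x. \tag{8}
$$

**Proof.** Here $J_F(x)=2L_x-I$, and nondegeneracy means that $\det L_x\not\equiv0$. Writing $N$ and $M$ for their values at $x$, we get

$$
N=(2L_x-I)^{-1}x^2,\qquad M=(L_{x+N}-I)^{-1}(xN). \tag{9}
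$$

Suppose first that the algebra is power-associative. For small $x$, formulas (9) can be computed in the associative algebra generated by $x$, with a unit adjoined. There

$$
N=\frac{x^2}{2x-1},\qquad M=\frac{xN}{x+N-1},\qquad\Phi(x)=\frac x{x-1}.
$$

As in the scalar case, $\Phi(\Phi(x))=x$, $\Phi(N)=\Phi(x)^2$ and $\Phi(M)=\Phi(x)\Phi(N)=\Phi(x)^3$. This proves (8), and hence commutation.

Conversely, suppose that $N$ and $M$ commute. We proceed in four steps.

*Step 1: the series $\psi-c$ is odd.* We have the exact expansion $F(z)=F(x)+J_F(x)(z-x)+(z-x)^2$, and also $J_F(Y)=J_F(x)+L_{N-x}$. These imply

$$
F(N)=(N-x)^2,\qquad F(M)=(M-x)(M-N).
$$

Now $\lambda=1/2$ and $\mu=1/3$. Evaluate the first identity at $x=\psi(2t)$ and the second at $x=\psi(3t)$. By Lemma 2.1,

$$
F(\psi(t))=\bigl(\psi(t)-\psi(2t)\bigr)^2=\bigl(\psi(t)-\psi(3t)\bigr)\bigl(\psi(t)-\psi(3t/2)\bigr). \tag{10}
$$

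Write $\psi(t)=tv+c+\sum_{k\ge1}p_kt^{-k}$, and compare the coefficients of $t^{1-k}$ in the last equality. We find that

$$
\frac{6^k-4^{k+1}+4\cdot3^k-2^k}{2\cdot6^k}\;vp_k
$$

is a linear combination of the products $p_ap_b$ with $a,b\ge1$ and $a+b=k-1$. The numerator equals $4$ for $k=2$, and it is positive for $k\ge4$ because then $6^k>4^{k+1}$. When $k$ is even, one of $a,b$ is even. Since $L_v$ is invertible, induction gives $p_k=0$ for every even $k$.

Thus $\chi=\psi-c$ is odd in $t$, and $F(\psi(t))$ is even by (10). Taking the odd part of $F(\psi)=F(c)+J_F(c)\chi+\chi^2$, we obtain

$$
J_F(c)\,\chi(t)=0. \tag{11}
$$

*Step 2: $\chi$ can be replaced by $\psi$ in (11).* Let $x^{(k)}$ be the $k$th Newton iterate of $x$, regarded as a rational map. We claim that $x$ is a finite linear combination, over $\mathbb C(x)$, of the differences $x^{(k+1)}-x^{(k)}$, $k\ge0$.

If not, there is a row vector $\ell(x)$ that annihilates all these differences and satisfies $\ell(x)x\not\equiv0$. After clearing denominators, we may take its entries to be polynomials. For $x$ near the nonsingular zero $0$, we then have $\ell(x)x=\ell(x)x^{(k)}\to0$, a contradiction.

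At $x=\psi(t)$ the differences are $\chi(t/2^{k+1})-\chi(t/2^k)$, and $J_F(c)$ annihilates them by (11). Hence $J_F(c)\psi(t)=0$. Putting $u=2c$, which does not depend on $t$, we conclude that

$$
u\,\psi(\sigma t)=\psi(\sigma t)\qquad\text{for all rational }\sigma\neq0. \tag{12}
$$

The constant term of (12) gives $u^2=u$.

*Step 3: an idempotent attached to $x$.* Let $e(x)=L_x^{-1}x$, a rational map that is homogeneous of degree zero. By (12), $e(\psi(t))=u$. Therefore the identities

$$
e(x)^2=e(x),\qquad e(x)W(x)=W(x)\quad\text{for } W=\mathrm{id},\ N,\ M,\ N\circ N
$$

hold at $\psi(t)$, and hence identically. By (9), the lowest order terms at $0$ of $N$, $M$ and $N\circ N$ are $-x^2$, $x^3$ and $-x^2x^2$. Replace $x$ by $\varepsilon x$ and compare powers of $\varepsilon$. With $e=e(x)$, we obtain, whenever $\det L_x\neq0$,

$$
e^2=e,\quad ex=x,\quad ex^2=x^2,\quad ex^3=x^3,\quad e(x^2x^2)=x^2x^2. \tag{13}
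$$

*Step 4: Albert's identity.* The terms of degree six in $N\circ M=M\circ N$ give $(y^3)^2=y^2(y^2y^2)$ for all $y$. Take $y=x+\varepsilon e$. By (13),

$$
\begin{aligned}
y^2&=x^2+2\varepsilon x+\varepsilon^2e,\\
y^3&=x^3+3\varepsilon x^2+3\varepsilon^2x+\varepsilon^3e,\\
y^2y^2&=x^2x^2+4\varepsilon x^3+6\varepsilon^2x^2+4\varepsilon^3x+\varepsilon^4e.
\end{aligned}
$$

The coefficient of $\varepsilon^2$ in the identity is

$$
9x^2x^2+6x^4=7x^2x^2+8x^4.
$$

So $x^2x^2=x^4$ on a dense set, and by continuity everywhere. Theorem 1.1 completes the proof. $\square$

It remains to exclude longer relations when the steps do not commute. We will reduce this to a question about two affine maps of the line, of the kind studied in [14,15]. The ping-pong criterion for two contractions requires that their ratios add up to at most one (see [10, Proposition 2.1]). This does not suffice here, since $\lambda$ and $\mu$ tend to $1$ as $d$ grows. We use an arithmetic criterion instead.

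**Lemma 2.2.** *Let $\alpha=a_1/a_2$ and $\beta=b_1/b_2$ belong to $(0,1)$, where $a_i,b_i$ are positive integers with $\gcd(a_1b_1,a_2b_2)=1$. Let $S(z)=\alpha z$ and $T(z)=\beta z+1$. Two different words in $S$ and $T$ with the same number of each letter take different values at $0$.*

**Proof.** A word with $r$ letters $S$ and $s$ letters $T$ is the map

$$
z\mapsto\alpha^r\beta^sz+\sum_{i=0}^{s-1}\beta^i\alpha^{k_i},
$$

where $k_i\le r$ counts the letters $S$ to the left of the $(i+1)$th letter $T$. Its value at $0$ lies in $\mathbb Z[1/(a_2b_2)]$. It also lies in $[0,b_2)$, because $1/(1-\beta)\le b_2$.

Suppose that $W$ and $W'$ contradict the statement. After cancelling their common prefix, we may assume that $W$ begins with $T$ and $W'$ with $S$. Write $W=UV$ and $W'=U'V'$, where $U,U'$ are the shortest nonempty prefixes with the same letter counts, say $r$ and $s$.

Every shorter nonempty prefix of $W$ has more letters $T$ than the prefix of $W'$ of equal length. The exponents of $U$ and $U'$ therefore satisfy $k_i\le k_i'$ and $k_0=0<k_0'$. From $W(0)=W'(0)$ we get

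$$
\Delta:=V'(0)-V(0)=\sum_{i=0}^{s-1}\beta^{i-s}\bigl(\alpha^{k_i-r}-\alpha^{k_i'-r}\bigr)>0.
$$

The first expression shows that $\Delta/b_2\in\mathbb Z[1/(a_2b_2)]$ and $\Delta/b_2<1$. The second shows that $\Delta/b_2\in\mathbb Z[1/(a_1b_1)]$, since $i-s\le-1$ and $k_i,k_i'\le r$. By coprimality, $\Delta/b_2$ is an integer strictly between $0$ and $1$, which is impossible. $\square$

**Theorem 2.4.** *Let $F$ be admissible. Schedules with the same iteration function have the same number of steps of each kind. If $N$ and $M$ do not commute, they generate a free semigroup.*

**Proof.** A schedule with $r$ letters $N$ and $s$ letters $M$ maps $X_1$ into $X_{\lambda^r\mu^s}$. By (3), $(d-1)m$ is coprime to $dq$. Thus the reduced denominator of $\lambda^r\mu^s$ is $d^rq^{(d-1)s}$. It determines $r$ and $s$, because $\gcd(d,q)=1$.

If $N$ and $M$ do not commute, Lemma 2.1 gives an integer $j\ge1$ and a vector $p\neq0$, unrelated to those used above, such that

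$$
M(\psi(t))=\psi(\mu t)+p\,(\mu t)^{1-j}+O(t^{-j}).
$$

Say that $x$ has *type* $(\sigma,z)$ if

$$
x=\psi(\sigma t)+z\,p\,(\sigma t)^{1-j}+O(t^{-j}).
$$

By Lemma 2.1(a), $N(x)$ then has type $(\lambda\sigma,\lambda^jz)$, and $M(x)$ has type $(\mu\sigma,\mu^jz+1)$.

The point $\psi(t)$ has type $(1,0)$. So two schedules with the same iteration function give two words in $S(z)=\lambda^jz$ and $T(z)=\mu^jz+1$ with the same letter counts and the same value at $0$. Lemma 2.2 shows that they are the same word. $\square$

Theorem 2.4 gives the equivalence of (a) and (b) in Theorem 2.1, together with the number of methods. Theorems 2.2 and 2.3 give the remaining assertions. For systems with no zeros at infinity, only the scalar example survives.

**Corollary 2.1.** *Let $F$ be admissible, with $H(x)\neq0$ for every nonzero $x\in\mathbb C^n$. Then $N$ and $M$ generate a free semigroup, unless a complex affine change of variables and an invertible linear combination of the equations turn $F$ into $(x_1^2-x_1,\dots,x_n^2-x_n)$.*

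**Proof.** If there is a relation, we may assume that $F(x)=x^2-x$ in a power-associative algebra. By hypothesis, $\|x^2\|\ge\delta\|x\|^2$ for some $\delta>0$. Hence there are no nonzero nilpotent elements. Also, the idempotents form a bounded complex algebraic set, so there are finitely many.

The subalgebra generated by any $x$ is commutative, associative and without nilpotents. It is therefore a product of copies of $\mathbb C$, spanned by idempotents. Thus there are only finitely many such subalgebras. They cover $\mathbb C^n$, so one of them equals $\mathbb C^n$. In the basis of its primitive idempotents, $F$ has the stated form. $\square$

## 3. Examples

We now apply the results to the following systems. All calculations are exact.

(a) $F(x)=\left(x_1^2+x_2^2-1,\ x_1^2-x_2^2+\frac12\right)$, from [1].

(b) $f_i(x)=x_ix_{i+1}-1$, with cyclic indices, $n\ge5$ odd and $\bar x=(1,\dots,1)^T$. The case $n=99$ is used in [1].

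(c) $F(X)=X^2-I$ on square matrices of any size, with $\bar X=I$.

(d) $F(X)=X^2-\operatorname{diag}(1,4)$ on $2\times2$ matrices, with $\bar X=\operatorname{diag}(1,2)$.

(e) $f_i(x)=(n+1)^2(x_{i+1}-2x_i+x_{i-1})-x_i^3$, with $x_0=0$ and $x_{n+1}=1$, a discretization of $y''=y^3$.

(f) $F(x)=(x_1^2-1,\ x_1^2x_2)$, with $\bar x=(1,0)^T$.

(g) $F(x)=(x_1,\ x_2+x_1^2,\ x_3+x_2^3)$, with $\bar x=0$.

**Table 1.** Compositions of Newton and Midpoint steps.

| System | $d$ | Admissible | $N\circ M=M\circ N$ | Different methods with $k\ge3$ steps |
|---|---|---|---|---|
| (a) | 2 | yes | yes | $k+1$ |
| (b) | 2 | yes | no | $2^k$ |
| (c) | 2 | yes | yes | $k+1$ |
| (d) | 2 | yes | no | $2^k$ |
| (e) | 3 | yes | no | $2^k$ |
| (f) | 3 | no | yes | $k+1$ |
| (g) | 3 | no | no | $1$ |

For quadratic systems, condition (c) of Theorem 2.1 is easy to test. Let $H(a,b)$ be the symmetric bilinear map with $H(x,x)=H(x)$, and solve

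$$
J_F(\bar x)z=H(x,x),\qquad J_F(\bar x)w=H(x,z).
$$

By Theorem 1.1, the algebra is power-associative exactly when $H(z,z)=H(x,w)$ for all $x$. For an admissible system, a single vector that violates this equality excludes relations of every length.

System (a) decouples into $x_1^2=\frac14$ and $x_2^2=\frac34$, so the steps commute.

In (b), take $x=(1,1,0,\dots,0)^T$. All coordinates of $z$ are $\pm\frac12$. The third coordinate of $H(z,z)$ is therefore nonzero, while that of $H(x,w)$ vanishes. The initial estimate $(2,\dots,2)^T$ used in [1] would not reveal this, because it lies on an invariant line where the system is a scalar quadratic.

In (c), the product (2) is a multiple of the Jordan product of matrices, so it is power-associative. This does not extend to general matrix square roots. In (d), the choice $x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ gives $z=\operatorname{diag}(\frac12,\frac14)$ and $w=x/8$. Then $H(z,z)=\operatorname{diag}(\frac14,\frac1{16})$, whereas $H(x,w)=I/8$.

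In (e), the leading part $(-x_i^3)_i$ is nondegenerate. Also, $-F$ is the gradient of a strongly convex function on $\mathbb R^n$, so there is a nonsingular zero. Since $d=3$, all schedules are different on every mesh.

The last two systems show that Theorem 2.1 needs nondegeneracy. Let $n_0(z)=\frac{z^2+1}{2z}$ and $m_0(z)=\frac{z^3+3z}{3z^2+1}$ be the commuting Newton and Midpoint maps of $z^2-1$. For (f), substitution in (1) gives

$$
N(x)=\bigl(n_0(x_1),\,2n_0'(x_1)x_2\bigr),\qquad M(x)=\bigl(m_0(x_1),\,3m_0'(x_1)x_2\bigr).
$$

These maps commute by the chain rule, although the system is cubic.

For (g), we have $N(M(x))=0$ and $M(N(x))=(0,0,-x_1^6/4)^T$, while any three steps reach the solution. Here the two methods neither commute nor generate a free semigroup. We have not classified degenerate polynomial systems, which include those with equations of different degrees, or nonpolynomial systems.
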